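\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calW}{{\cal W}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\trans}{^{\top}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bsig}{\bar\sigma}

\title{The Computational Cost of Averaging\\ in Sparse Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider $T$ linear regressions, each with $n$ observations and $M$ variables, whose coefficient vectors have a common sparse support and are otherwise arbitrary. The target is the average of these vectors. The known error bounds for the Group Lasso and for debiased estimators do not tend to zero as $T$ grows. Under a coherence condition, we construct an estimator that attains the minimax rate $\sqrt{\log M/(nT)}$, as if all tasks were identical, in time $M^{O(\log T)}$. A polynomial-time version attains $n^{-1/2}(\log M/T)^{1/4}$. We prove that the exponent $1/4$ cannot be improved in polynomial time unless sparse parities with noise can be learned in polynomial time. This gap is already present for one coordinate, bounded sparsity and designs made of independent random signs. Unconditional statistical query lower bounds match our trade-off between time and accuracy. The optimal rate remains attainable when the noise has only a finite variance.
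\end{abstract}

\section{Introduction}

This paper is about a system of regression equations
\begin{equation}\label{model}
y_t=X_t\beta_t^*+W_t,\qquad t=1,\dots,T,
\end{equation}
with deterministic $n\times M$ design matrices $X_t$ and independent noise vectors $W_t\sim{\cal N}(0,\sigma^2I)$. All the vectors $\beta^*_t$ vanish outside one unknown set of at most $s$ variables, and both $M$ and $T$ may far exceed $n$. We wish to estimate the averages
$$
a_j^*=\frac1T\sum_{t=1}^T\beta^*_{tj},\qquad j=1,\dots,M.
$$

These averages are often the reason for collecting many tasks. In panel data they are the average partial effects \cite{Ch,PS,GP}, in conjoint analysis the mean preferences of a population, and in a multi-site study the overall effects. A single $\beta_t^*$ cannot be estimated more accurately than $n^{-1/2}$, but the error for $a^*$ should decrease with $T$. As in the fixed effects approach to panel data, we do not suppose that the coefficients are close to each other, separated from zero, or unrelated to the designs.

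Lounici, Pontil, Tsybakov and van de Geer \cite[Theorem 4.2]{LPTG} studied this problem under the following coherence condition: the matrices $\Psi_t=X_t\trans X_t/n$ have unit diagonal and, for a constant $\alpha>1$,
\begin{equation}\label{coh}
\mu:=\max_{t}\max_{j\ne k}|(\Psi_t)_{jk}|\le\frac1{7\alpha s}.
\end{equation}
They showed that the averaged Group Lasso has sup-norm error of order $\sigma n^{-1/2}(1+\log M/\sqrt T)^{1/2}$. Additional tasks thus remove the effect of $M$, but the bound stops at $n^{-1/2}$. If the vectors $\beta_t^*$ were equal, one could pool the data and reach $\sigma\sqrt{\log M/(nT)}$. We call this the \emph{pooled rate}, and ask how much of it survives when the tasks differ.

The answer depends on the available computing time. For every $\ell\ge0$ we give an estimator, computable in time $M^{O(\ell+1)}$ up to a fixed polynomial factor, which under \eqref{coh} satisfies
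\begin{equation}\label{intro}
\|\hat a-a^*\|_\infty\le\frac{C\sigma}{\sqrt n}\left\{\Big(\frac{\log M}T\Big)^{1/2}+(4s\mu)^{\ell+1}\Big(\frac{\log M}T\Big)^{1/4}\right\}
\end{equation}
with high probability. With $\ell$ of order $\log T$ this is the pooled rate, so heterogeneity has no statistical cost. With $\ell$ fixed, the error decreases as $T^{-1/4}$. Our second main result is that this loss is unavoidable: under the standard conjecture on sparse parities with noise, no polynomial-time estimator has error of order $T^{-1/4-\epsilon}$. For statistical query algorithms and random sign designs, we also show without any conjecture that the second term of \eqref{intro} is sharp up to logarithms.

Section \ref{sec:method} describes the estimator and earlier work. Section \ref{sec:upper} proves \eqref{intro} under a condition that also covers correlated designs and restricted isometries (Theorem \ref{th:main}). Section \ref{sec:coord} gives confidence intervals, sign recovery and the minimax rate. The computational lower bounds are Theorems \ref{th:red} and \ref{th:sq} in Section \ref{sec:lower}. Section \ref{sec:heavy} treats noise with finite variance.

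\section{Method and related work}\label{sec:method}

Stacking the equations gives $y=X\beta^*+W$ with a block diagonal matrix $X$. Let $\Psi=X\trans X/n$ and $\N_k=\{1,\dots,k\}$. A vector $\beta\in\R^{MT}$ consists of $M$ groups $\beta^j=(\beta_{tj}:t\in\N_T)$. We write $M(\beta)$ for the number of nonzero groups, and $\beta_J$ for the vector obtained by setting the groups outside $J$ to zero. With $\|\cdot\|$ the Euclidean norm, put
$$
\|\beta\|_{(D)}=\max_{|J|\le D}\|\beta_J\|,\qquad \|\beta\|_{2,1}=\sum_j\|\beta^j\|,\qquad\|\beta\|_{2,\infty}=\|\beta\|_{(1)}.
$$
The same notation applies in $\R^M$, with groups of size one. For $v\in\R^M$ and $w\in\R^{MT}$, the vector $v\cdot w$ has groups $v_jw^j$. The vector of ones in $\R^{MT}$ is $\one$.

Throughout, $M\ge2$, $L=\log(3M)$, and $S$ is a set of $s$ indices containing all nonzero groups of $\beta^*$. The numbers $s$ and $\sigma$ are known, and $C$ denotes absolute constants. Polynomial time means polynomial in $n,M,T$ and $\log(2+\|y\|/\sigma)$. Algorithms may draw Gaussian variables, and we ignore rounding errors.

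Let $\Theta$ be an $MT\times MT$ matrix depending only on $X$. Under \eqref{coh} we take $\Theta=I$. Define
$$
z=\Theta X\trans y/n,\qquad\xi=\Theta X\trans W/n,\qquad Q=I-\Theta\Psi,
$$
so that $z=\beta^*-Q\beta^*+\xi$. For every $w\in\R^{MT}$,
\begin{equation}\label{id}
\lb w,\beta^*\rb=\lb w,z\rb-\lb w,\xi\rb+\sum_{j=1}^Mg_j(w),\qquad g_j(w)=\lb(Q\trans w)^j,\beta^{*j}\rb .
\end{equation}
To remove the bias of $\lb w,z\rb$ it is therefore enough to estimate $g(w)\in\R^M$. This vector has at most $s$ nonzero entries, whereas $\beta^*$ may have $sT$. Moreover,
\begin{equation}\label{id2}
\lb v,g(w)\rb=\lb v\cdot Q\trans w,\beta^*\rb
\end{equation}
is again a linear functional of $\beta^*$, with a smaller weight vector. We estimate these functionals recursively and use the sparsity of $g(w)$ at every step.

\paragraph{The recursion.} Fix integers $1\le D\le s$ and $\ell\ge0$. The reader may keep in mind $D=1$. Let
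\begin{align*}
\calV&=\{v\in\{-1,0,1\}^M:M(v)\le D\},\\
\calU&=\{u\in(2\sqrt D)^{-1}{\mathbb Z}^M:M(u)\le D,\ \|u\|\le1\},\\
\calW_0&=\{u\cdot\one/\sqrt T:u\in\calU\},\qquad
\calW_{m+1}=\{v\cdot Q\trans w:v\in\calV,\ w\in\calW_m\}.
\end{align*}
The procedure uses a pilot estimator $\tilde\beta$ and constants $\delta,\bsig,\rho_0,\dots,\rho_\ell$ specified in Section \ref{sec:upper}. For $w\in\calW_\ell$ set $F_\ell(w)=\lb w,\tilde\beta\rb$. For $m=\ell-1,\dots,0$ and $w\in\calW_m$ set $F_m(w)=\lb w,z\rb+\sum_j\hat g_j$, where $\hat g$ solves
\begin{equation}\label{lp1}
\min\Big\{\|g\|_1:\ \max_{v\in\calV}\big|\lb v,g\rb-F_{m+1}(v\cdot Q\trans w)\big|\le\delta^{m+1}\rho_{m+1}\Big\}.
\end{equation}
The \emph{estimator of depth $\ell$} is a solution $\hat a$ of
\begin{equation}\label{lp2}
\min\Big\{\|a\|_1:\ \max_{u\in\calU}\big|\sqrt T\lb u,a\rb-F_0(u\cdot\one/\sqrt T)\big|\le\rho_0\Big\}.
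\end{equation}
An infeasible program returns zero. For $D=1$ both programs separate over the coordinates and amount to soft thresholding.

Every element of $\calV$ is a sum of $D$ vectors from $\{0,\pm e_1,\dots,\pm e_M\}$, and every element of $2\sqrt D\,\calU$ is a sum of $2D$ such vectors. Hence
\begin{equation}\label{card}
|\calW_m|\le(3M)^{(m+2)D},
\end{equation}
and the running time is $M^{O(D(\ell+1))}$ times a fixed polynomial.

\paragraph{The pilot.} For $|J|\le s$ and $\zeta\in\R^{MT}$, let $\beta$ solve the linear system $\beta=(\zeta+Q\beta)_J$, and put $B_J\zeta=\zeta+Q\beta$. When $\Theta=I$, the vector $B_Jz$ is least squares on $J$ followed by one debiasing step.

We first make independent copies of the data. Starting from $y'_0=y$, draw $G_i\sim{\cal N}(0,2^{i-1}\sigma^2I)$ and set $y^{(i)}=y'_{i-1}+G_i$ and $y_i'=y'_{i-1}-G_i$. The vectors $y^{(i)}\sim{\cal N}(X\beta^*,2^i\sigma^2I)$, $i\ge1$, are independent. Let $z^{(i)}=\Theta X\trans y^{(i)}/n$ and
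$$
R=3+\big\lceil\log_3\big(1+\|z^{(2)}\|_{(D)}/\bsig\big)\big\rceil .
$$
Start with $J=\emptyset$. For $i=R,R-1,\dots,3$, compute $b=B_Jz^{(i)}$ and
$$
q_j=\big(\|b^j\|^2-{\rm tr\,Cov}(b^j)\big)_+^{1/2},\qquad j\in\N_M,
$$
and replace $J$ by the indices of the $s$ largest $q_j$. The covariance is taken for fixed $J$, so it is known. If $\hat J$ is the final set, the pilot is $\tilde\beta=B_{\hat J}z^{(1)}$.

\paragraph{Related work.} The Group Lasso bounds of \cite{LPTG} were sharpened in \cite{LPTG11}, and shown there to be essentially optimal for the full vector $\beta^*$. The estimators of $a^*$ in \cite{Ch,PS,GP} invert the design of each task, and so need at least as many observations per task as heterogeneous coefficients. Pooling works when the deviations of the tasks from a common vector are random and independent of the designs \cite{WH}.

For general coefficients and $M>n$, the closest method is to average debiased Lasso estimators \cite{ZZ,GBRD,JM}. For sub-Gaussian designs and $T\le M$, this gives sup-norm error of order
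$$
\sigma\sqrt{\frac{\log M}{nT}}+\sigma\frac{s\log M}n
$$
\cite{LLST,BFLLZ}. Those papers take the $\beta_t^*$ equal, but the argument applies to $a^*$ as well. The bound reaches the pooled rate only if $T\lesssim n/(s^2\log M)$. One may instead debias the Group Lasso \cite{MZ}, but the usual bound on the remainder of a single step again does not vanish with $T$.

Several of our ingredients are borrowed. Bias correction along a Neumann series, and the products of centered rank-one matrices in Section \ref{sec:lower}, are familiar from higher order influence functions \cite{RLTV}. The programs \eqref{lp1} and \eqref{lp2} are of Dantzig selector type \cite{CT}. The pilot combines hard thresholding pursuit \cite{Fou}, Gaussian sample cloning \cite{Nem} and the chi-square statistics used for multi-task normal means \cite{KLW}. What the recursion adds is a sparse estimation step at each order of the expansion, which keeps the variance at the pooled level.

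Reductions from average-case problems to sparse estimation go back to \cite{BR}. The hardness result of \cite{ZWJ} for sparse regression needs ill-conditioned designs, and \cite{XH} studies computational barriers for testing linear functionals in a single sparse regression. In our lower bounds the design law is known and isotropic, the design satisfies \eqref{coh}, and the Group Lasso estimates $\beta^*$ itself at the optimal rate.

\section{Accuracy as a function of running time}\label{sec:upper}

Put $\bar s=\lceil s/D\rceil$. Our condition on the design is the following.

\begin{assumption}\label{A}
There are known numbers $\delta,\gamma>0$ with $\nu:=\bar s\delta\le1/7$ such that, whenever $M(u)\le D$ and $M(w)\le D$,
$$
|\lb u,Qw\rb|\le\delta\|u\|\|w\|,\qquad\lb w,\Theta\Psi\Theta\trans w\rb\le\gamma^2\|w\|^2 .
$$
\end{assumption}

It holds in three standard situations. Random designs are treated by conditioning on $X$.
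\begin{itemize}
\item[(a)] Under \eqref{coh}, take $\Theta=I$, $D=1$, $\delta=\mu$ and $\gamma=1$.
\item[(b)] Let the rows of $X_t$ be i.i.d.\ sub-Gaussian, with unknown covariances $\Sigma_t$ whose spectra are bounded away from zero and infinity. With high probability, the convex program of \cite{JM}, applied to each task, gives a block diagonal $\Theta$ with $\delta\lesssim\sqrt{\log(MT)/n}$ and $\gamma\lesssim1$ for $D=1$. It then suffices that $s^2\log(MT)/n$ be small.
\item[(c)] If every $X_t/\sqrt n$ has restricted isometry constant of order $2D$ at most $\delta\le1/(7\bar s)$, take $\Theta=I$ and $\gamma^2=8/7$. For independent random signs this constant is at most $C\sqrt{D\log(MT)/n}$ with high probability \cite[Theorem 9.2]{FR}. Thus $D=\lceil Cs^2\log(MT)/n\rceil$ is admissible once $s\log(MT)/n$ is small.
\end{itemize}

Set
$$
\bsig=\gamma\sigma/\sqrt n,\qquad\tau=\bsig\big((TL)^{1/4}+\sqrt L\big).
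$$
By Assumption \ref{A}, the standard deviation of $\lb w,\xi\rb$ is at most $\bsig\|w\|$ if $M(w)\le D$. Every $w\in\calW_m$ has $M(w)\le D$ and $\|w\|\le\delta^m$. Cutting supports into $\bar s$ sets of size at most $D$, we also obtain
\begin{equation}\label{contr}
\|Qw\|_{(D)}\le\nu\|w\|_{(D)},\qquad|\lb u,Qw\rb|\le\nu\|u\|\|w\|\qquad\mbox{if }M(u),M(w)\le s.
\end{equation}
The second inequality shows that $B_J$ is well defined. We begin with a deterministic analysis of the recursion.

\begin{lemma}\label{lem:rec}
Let Assumption \ref{A} hold, and let $\rho_m=\lambda_m+4\nu\rho_{m+1}$ for $m<\ell$. Suppose that
\begin{equation}\label{event}
\max_{w\in\calW_m}|\lb w,\xi\rb|\le\delta^m\lambda_m\quad(m<\ell),\qquad
\max_{w\in\calW_\ell}|\lb w,\tilde\beta-\beta^*\rb|\le\delta^\ell\rho_\ell .
\end{equation}
Then $|F_m(w)-\lb w,\beta^*\rb|\le\delta^m\rho_m$ for all $m\le\ell$ and $w\in\calW_m$. For $m<\ell$,
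\begin{equation}\label{rem}
|F_m(w)-\lb w,\beta^*\rb-\lb w,\xi\rb|\le4\nu\delta^m\rho_{m+1}.
\end{equation}
Moreover, $\|\hat a-a^*\|_p\le13s^{1/p}\rho_0/\sqrt{DT}$ for $1\le p\le2$, and for all $1\le p\le\infty$ if $D=1$.
\end{lemma}

\begin{proof}
The first claim holds at level $\ell$ by hypothesis. Suppose it holds at level $m+1$, and let $w\in\calW_m$. By \eqref{id2}, $g(w)$ is feasible in \eqref{lp1}. Hence $h=\hat g-g(w)$ satisfies $\lb v,h\rb\le2\delta^{m+1}\rho_{m+1}$ for all $v\in\calV$. Taking for $v$ the signs of $h$ on each of the $\bar s$ pieces of $S$ gives $\|h_S\|_1\le2\nu\delta^m\rho_{m+1}$. Since $g(w)$ vanishes outside $S$ and $\|\hat g\|_1\le\|g(w)\|_1$, we have $\|h\|_1\le2\|h_S\|_1$. By \eqref{id}, the left side of \eqref{rem} equals $|\sum_jh_j|$. This proves \eqref{rem}, and with \eqref{event} it gives the first claim at level $m$.

The claim at level $0$ says that $a^*$ is feasible in \eqref{lp2}. Now let $h=\hat a-a^*$. Rounding a $D$-sparse unit vector towards zero gives a point of $\calU$ within distance $1/2$, without enlarging the support. Therefore
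$$
\|h\|_{(D)}\le2\max_{u\in\calU}\lb u,h\rb\le\frac{4\rho_0}{\sqrt T},\qquad
\|h\|_{(s)}\le\sqrt{\frac{2s}D}\,\frac{4\rho_0}{\sqrt T}.
$$
As before, $\|h\|_1\le2\|h_S\|_1\le2\sqrt s\|h\|_{(s)}$. Consequently $\|h\|^2\le\|h\|_{(s)}^2+\|h\|_1^2/s\le5\|h\|_{(s)}^2$. These bounds cover $p=1$, $p=2$ and, if $D=1$, $p=\infty$. H\"older's inequality gives the remaining cases.
\end{proof}

The next two lemmas concern the pilot. Let $r(J)=\|\beta^*_{J^c}\|_{(D)}$ measure the signal missed by a set $J$.

\begin{lemma}\label{lem:B}
Let Assumption \ref{A} hold, and fix $J$ with $|J|\le s$. Then
$$
\|\E B_Jz-\beta^*\|_{(D)}\le\tfrac76\nu\,r(J),
$$
and $\lb w,B_Jz\rb$ has standard deviation at most $\frac76\bsig\|w\|$ whenever $M(w)\le D$.
\end{lemma}

\begin{proof}
Let $\beta$ solve $\beta=(\E z+Q\beta)_J$ and put $\Delta=\beta^*-\beta$. Then $\E B_Jz=\beta^*-Q\Delta$, while $\Delta_J=(Q\Delta)_J$ and $\Delta_{J^c}=\beta^*_{J^c}$. Applying \eqref{contr} to these two parts of $\Delta$ yields
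$$
\|Q\Delta\|_{(D)}\le\nu\|Q\Delta\|_{(D)}+\nu r(J),
$$
which proves the first claim.

Next, $\lb w,B_J\xi\rb=\lb w+w',\xi\rb$, where $w'=(I-Q_{JJ}\trans)^{-1}(Q\trans w)_J$ is supported on $J$. Here $Q_{JJ}$ is the restriction of $Q$ to the groups in $J$. By Assumption \ref{A} and \eqref{contr}, $\|w'\|\le\frac76\sqrt{\bar s}\,\delta\|w\|$. Cutting $J$ into $\bar s$ pieces shows that the standard deviation of $\lb w',\xi\rb$ is at most $\sqrt{\bar s}\,\bsig\|w'\|\le\bsig\|w\|/6$.
\end{proof}

\begin{lemma}\label{lem:J}
Under Assumption \ref{A}, $r(\hat J)\le110\sqrt D\,\tau$ with probability at least $1-1/(8M)$.
\end{lemma}

\begin{proof}
By \eqref{contr}, $r(\emptyset)\le\frac76\|\E z\|_{(D)}$. Project $z^{(2)}$ on a fixed unit vector, with at most $D$ nonzero groups, that attains this norm. With probability at least $1-(3M)^{-2}$ we get $\|\E z\|_{(D)}\le\|z^{(2)}\|_{(D)}+4\bsig\sqrt L$. The definition of $R$ then gives $3^{2-R}r(\emptyset)\le2\tau$.

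Consider the round that uses $z^{(i)}$. Condition on $z^{(2)}$ and on the earlier rounds, so that the current set $J$ is fixed. Apply Lemma \ref{lem:B} with noise variance $2^i\sigma^2$, and Lemma \ref{lem:norm} with $x=iL$. With probability at least $1-(3M)^{1-i}$,
$$
\max_j\big|q_j-\|\E b^j\|\big|\le\tau_i:=5\sqrt{i2^i}\,\tau .
$$
Also $\|\E b-\beta^*\|_{(D)}\le r(J)/6$. Let $J'$ be the new set, and take $K\subseteq S\setminus J'$ with $|K|\le D$. Since $|J'|=|S|$, there is a set $K'\subseteq J'\setminus S$ of the same size as $K$, and $\|q_K\|\le\|q_{K'}\|$ by the choice of $J'$. Using $\beta^*_{K'}=0$, we find
\begin{align*}
\|\beta^*_K\|&\le\|q_K\|+\sqrt D\tau_i+r(J)/6\\
&\le\|(\E b)_{K'}\|+2\sqrt D\tau_i+r(J)/6\ \le\ r(J)/3+2\sqrt D\tau_i .
\end{align*}
Thus $r(J')\le r(J)/3+2\sqrt D\tau_i$. After the last round,
$$
r(\hat J)\le2\tau+10\sqrt D\,\tau\sum_{i\ge3}3^{3-i}\sqrt{i2^i}\le110\sqrt D\,\tau .
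$$
The failure probabilities sum to at most $(3M)^{-2}+\sum_{i\ge3}(3M)^{1-i}\le1/(8M)$.
\end{proof}

Together the three lemmas give our upper bound.

\begin{theorem}\label{th:main}
Consider model \eqref{model} with $M(\beta^*)\le s$, and let Assumption \ref{A} hold. For $\ell\ge0$ set
$$
\lambda_m=\bsig\sqrt{6(m+1)DL},\qquad\rho_\ell=2\lambda_\ell+130\nu\sqrt D\,\tau,\qquad\rho_m=\lambda_m+4\nu\rho_{m+1}\quad(m<\ell).
$$
With probability at least $1-1/M$, the estimator of depth $\ell$ satisfies
\begin{equation}\label{main}
\|\hat a-a^*\|_p\le\frac{C\gamma\sigma s^{1/p}}{\sqrt n}\left\{\Big(\frac{\log M}T\Big)^{1/2}+(4\nu)^{\ell+1}\Big(\frac{\log M}T\Big)^{1/4}\right\}
\end{equation}
for $1\le p\le2$, and for all $1\le p\le\infty$ if $D=1$.
\end{theorem}

\begin{proof}
We verify \eqref{event}. A standard Gaussian variable exceeds $x$ in absolute value with probability at most $e^{-x^2/2}$. By \eqref{card}, the condition at a level $m<\ell$ fails with probability at most
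$$
e^{(m+2)DL-3(m+1)DL}\le(3M)^{-2m-1}.
$$
For level $\ell$, condition on $\hat J$, which is independent of $z^{(1)}$. On the event of Lemma \ref{lem:J}, Lemma \ref{lem:B} shows that each $\lb w,\tilde\beta-\beta^*\rb$, $w\in\calW_\ell$, is Gaussian, with absolute mean at most $130\nu\sqrt D\tau\delta^\ell$ and standard deviation at most $2\bsig\delta^\ell$. The same union bound applies. The total failure probability is at most $1/(8M)+\sum_{m\ge0}(3M)^{-2m-1}\le1/M$.

Since $4\nu\le4/7$, unrolling the definition of $\rho_m$ gives
\begin{equation}\label{rho}
\rho_m\le C\bsig\sqrt D\Big(\sqrt{(m+1)L}+(4\nu)^{\ell+1-m}(TL)^{1/4}\Big).
\end{equation}
Lemma \ref{lem:rec} completes the proof.
\end{proof}

We point out three consequences.

\begin{enumerate}
\item {\it The pooled rate holds for any number of tasks.} The second term in \eqref{main} is dominated by the first once $(4\nu)^{\ell+1}\le T^{-1/4}$, and $\ell=\lceil\frac12\log T\rceil$ always suffices. In situations (a) and (b), the running time is then $M^{O(\log T)}$ times a polynomial. No restriction such as $T\lesssim n/(s^2\log M)$ is needed.

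\item {\it Polynomial time already gives an error that vanishes with $T$.} Under \eqref{coh}, with $\ell=0$ and $T\ge\log M$, the sup-norm error is at most $C\sigma n^{-1/2}(\log M/T)^{1/4}$. This improves \cite[Theorem 4.2]{LPTG} by a factor of order at least $(T/\log M)^{1/4}$.

\item {\it Each level of the recursion reduces the bias by the factor $4\nu$.} In situation (b) this factor is of order $s\sqrt{\log(MT)/n}$. If it is at most a negative power of $n$, a depth of order $\log T/\log n$ gives the pooled rate.
\end{enumerate}

\section{Coordinate-wise inference and minimax optimality}\label{sec:coord}

Let $D=1$ and $w_j=e_j\cdot\one/\sqrt T$. For inference on one coordinate we omit the final thresholding \eqref{lp2} and use $\check a_j=F_0(w_j)/\sqrt T$. By Lemma \ref{lem:rec}, $|\check a_j-a^*_j|\le\rho_0/\sqrt T$, so $\check a$ also obeys \eqref{main} with $p=\infty$.

\begin{corollary}\label{cor:ci}
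In Theorem \ref{th:main}, let $D=1$, $\ell\ge1$ and $(4\nu)^\ell\le T^{-1/4}$. Put $\gamma_j^2=\lb w_j,\Theta\Psi\Theta\trans w_j\rb$. There are variables $Z_j\sim{\cal N}(0,\sigma^2\gamma_j^2)$ such that, with probability at least $1-1/M$,
$$
\max_j\big|\sqrt{nT}(\check a_j-a_j^*)-Z_j\big|\le C\gamma\sigma\nu\sqrt{\log M}.
$$
On the same event, hard thresholding of $\check a$ at $\rho_0/\sqrt T$ recovers the signs of $a^*$, provided that every nonzero $|a_j^*|$ exceeds $C\gamma\sigma\sqrt{\log M/(nT)}$.
\end{corollary}

\begin{proof}
Take $Z_j=\sqrt n\lb w_j,\xi\rb$, and combine \eqref{rem} for $m=0$ with \eqref{rho} for $m=1$. The signs are correct if every nonzero $|a_j^*|$ exceeds $2\rho_0/\sqrt T$, and \eqref{rho} bounds this quantity.
\end{proof}

In situation (b), the remainder vanishes if $s\log(MT)=o(\sqrt n)$. This is essentially the condition under which the debiased Lasso is valid for a single task, and it now gives intervals of length of order $(nT)^{-1/2}$. Under \eqref{coh} we have $\gamma_j=1$. The variance $\sigma^2/(nT)$ is then the Cram\'er--Rao bound of the submodel in which only a common shift of the $j$-th coefficients is unknown.

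If computing time is ignored, a lower bound on sparse eigenvalues is enough for the pooled rate. In particular, the condition RE($2s$) of \cite{LPTG} suffices. The proof uses pairwise comparisons in the manner of \cite{GL}.

\begin{proposition}\label{prop}
Suppose that $M(\beta^*)\le s\le M/2$, and that all principal submatrices of order $2s$ of the $\Psi_t$ have eigenvalues at least $\kappa^2>0$. There is an estimator $\bar a$ such that, with probability at least $1-1/M$,
$$
\|\bar a-a^*\|\le\frac{12\sigma}\kappa\sqrt{\frac{s\log(eM/s)}{nT}} .
$$
\end{proposition}

\begin{proof}
Let $\bar a(J)$ be the average over the tasks of the least squares estimators on $J$. Let $\bar J$ minimize $\max_{|K|=s}\|\bar a(J\cup K)-\bar a(J)\|$ over $|J|=s$, and put $\bar a=\bar a(\bar J)$. Write $3\psi$ for the claimed bound.

Each $\bar a(S\cup K)-a^*$ is a centered Gaussian vector in dimension at most $2s$, with covariance at most $\sigma^2I/(\kappa^2nT)$. There are at most $(eM/s)^s$ sets $K$. By Gaussian concentration, all these vectors have norm at most $\psi$ with probability at least $1-(eM/s)^{-s}\ge1-1/M$. On this event the criterion at $S$ is at most $2\psi$. Hence $\|\bar a(\bar J)-\bar a(\bar J\cup S)\|\le2\psi$, and the claim follows.
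\end{proof}

These rates are optimal. The submodel $\beta_1^*=\dots=\beta_T^*$ is one sparse regression with $nT$ observations. For any design with normalized columns, $s\le M/2$ and $1\le p\le\infty$, the minimax $\ell_p$ error in that model is at least of order $\sigma s^{1/p}\sqrt{\log(eM/s)/(nT)}$ \cite[Theorem 7.1]{BLT}. This matches Proposition \ref{prop} for fixed $\kappa$. It also matches the first term of \eqref{main} for bounded $\gamma$ and, say, $s\le M^{0.99}$.

\section{Computational lower bounds}\label{sec:lower}

In this section $\sigma=1$, which is no loss of generality, and $n\ge2$. A single task is written $(x,y)$. Its design $x$ is uniform on $\{-1,1\}^{n\times M}$, with columns $x_1,\dots,x_M$ and entries $x_j(i)$.

Both lower bounds use the matrices $H_j=I-x_jx_j\trans$. They have zero diagonal and satisfy
\begin{equation}\label{H}
\E H_j=0,\qquad\E H_j^2=(n-1)I,\qquad H_jv=v-\lb x_j,v\rb x_j .
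\end{equation}
By the last identity, for distinct $j_1,\dots,j_k\ge2$,
\begin{equation}\label{span}
H_{j_k}\cdots H_{j_1}x_1\in x_1+{\rm span}(x_{j_1},\dots,x_{j_k}).
\end{equation}
This product is thus a sparse regression function in which $x_1$ has coefficient exactly one. Yet its mean is zero as soon as any one of the other $k$ columns is integrated out. In this respect it behaves like a parity of these columns.

In the \emph{noisy $k$-parity problem} one observes i.i.d.\ pairs $(u,b)$, where $u=(u_2,\dots,u_M)$ is a vector of uniform signs and $b\in\{-1,1\}$. One has to decide between
$$
\E[b\,|\,u]=0\qquad\mbox{and}\qquad\E[b\,|\,u]=\frac12\prod_{j\in K}u_j\ \mbox{ for some unknown $K$ with }|K|=k .
$$

\begin{assumption}\label{lpn}
There is no constant $C$ such that, for every fixed $k$, the noisy $k$-parity problem can be solved in time $O(M^C)$ with error probability at most $1/4$.
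\end{assumption}

This is the usual conjecture on learning sparse parities with noise \cite{FGKP,Val}. Indeed, a test would also recover $K$, because resampling $u_j$ turns the second hypothesis into the first exactly when $j\in K$. All algorithms known to us, including that of \cite{Val}, take time $M^{\Omega(k)}$.

\begin{theorem}\label{th:red}
Let $1\le k<M$ and
$$
\theta=\frac{k!}{6k^k\,n(n-1)^k}\;T^{-1/4}.
$$
Suppose that an estimator satisfies ${\rm Pr}(|\hat a_1-a_1^*|<\theta/2)\ge0.9$ whenever the designs have entries $\pm1$ and coherence $\mu\le\sqrt{2\log(100TM^2)/n}$, $M(\beta^*)\le k+1$, and $\beta^*_{11}=\dots=\beta^*_{T1}$. Then one call to this estimator and $O(nMT)$ further operations solve the noisy $k$-parity problem from $T$ pairs, with error probability at most $1/5$.
\end{theorem}

\begin{proof}
Let $\eta=T^{-1/4}/3$. We turn each pair $(u,b)$ into one task. First draw the following auxiliary variables, independently of each other and afresh for each pair:
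\begin{itemize}
\item a sequence $i_0,\dots,i_k$ in $\N_n$, uniform among the $n(n-1)^k$ sequences whose consecutive terms differ;
\item uniform colors $c(j)\in\N_k$ for $j=2,\dots,M$;
\item uniform signs $\omega_1,\dots,\omega_k$.
\end{itemize}
Draw $x_1$ uniformly. For $j\ge2$, draw $x_j$ uniformly subject to
$$
x_j(i_{c(j)})\,x_j(i_{c(j)-1})=-\omega_{c(j)}u_j .
$$
Finally set
$$
V=\eta\,b\,\omega_1\cdots\omega_k\,x_1(i_0)\,e_{i_k},\qquad y=V+G,\qquad G\sim{\cal N}(0,I).
$$
Since $u$ is uniform, $x$ is uniform and independent of the auxiliary variables.

We compute $f=\E[V\,|\,x]$. Under the first hypothesis $f=0$. Under the second, $u$ is determined by $x$ and the auxiliary variables, so
$$
f=\frac\eta2\,\E\Big[\prod_{m=1}^k\omega_m\prod_{j\in K}\big(-\omega_{c(j)}x_j(i_{c(j)})x_j(i_{c(j)-1})\big)\,x_1(i_0)e_{i_k}\,\Big|\,x\Big].
$$
The average over the signs $\omega_m$ vanishes unless every color occurs an odd number of times in $K$. As $|K|=k$, each color must then occur once. Let $j_m$ be the element of color $m$. Each ordering $(j_1,\dots,j_k)$ of $K$ arises in this way with probability $k^{-k}$. For $i\ne i'$ we have $-x_j(i)x_j(i')=(H_j)_{ii'}$, and the diagonal of $H_j$ is zero. The sum over $i_0,\dots,i_k$ is therefore a matrix product, and
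$$
f=\frac\theta{k!}\sum_{(j_1,\dots,j_k)}H_{j_k}\cdots H_{j_1}x_1 .
$$
By \eqref{span}, $f=x\beta(x)$, where $\beta(x)$ is supported on $\{1\}\cup K$ and has first coordinate $\theta$. Under the first hypothesis put $\beta(x)=0$.

Given $x$, the law of $y$ is a Gaussian location mixture with mean $f$. Let $V'$ be a conditionally independent copy of $V$, and let $U=\lb V-f,V'-f\rb$. Then $\E[U|x]=0$ and $|U|\le4\eta^2\le1$. The chi-square divergence of the mixture from ${\cal N}(f,I)$ equals
$$
\E[e^U|x]-1\le\E[U^2|x]\le\big(\E[\|V-f\|^2\,|\,x]\big)^2\le\eta^4 .
$$
Now condition on all $T$ designs. The Kullback--Leibler divergence of the responses from model \eqref{model} with $\beta_t^*=\beta(X_t)$ is at most $T\eta^4=1/81$. By Pinsker's inequality, the total variation distance is less than $0.08$. By Hoeffding's inequality, the coherence bound fails with probability at most $0.01$. Since $a_1^*=0$ under the first hypothesis and $a_1^*=\theta$ under the second, the test $\hat a_1>\theta/2$ errs with probability at most $0.1+0.08+0.01<1/5$.
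\end{proof}

\begin{corollary}\label{cor:hard}
Let Assumption \ref{lpn} hold. Fix $\epsilon>0$, $A>0$, $\alpha>1$ and arbitrary constants $C_s$, $s\ge1$. No estimator whose running time is at most $C_s$ times a fixed polynomial satisfies
$$
{\rm Pr}\Big(|\hat a_1-a_1^*|\le C_s(n\log M)^A\,T^{-1/4-\epsilon}\Big)\ge0.9
$$
for all $n,M,T,s$, all designs obeying \eqref{coh} and all $\beta^*$ with $M(\beta^*)\le s$.
\end{corollary}

\begin{proof}
Fix $k$, and take $s=k+1$, $T=M$ and $n=\lceil98\alpha^2s^2\log(100M^3)\rceil$. The designs in Theorem \ref{th:red} then obey \eqref{coh}, and the supposed error bound is below $\theta/2$ for large $M$. We stop the computation if $\|y\|>M^2$, an event of vanishing probability. The result is a test running in time $O(M^C)$ with $C$ independent of $k$, contrary to Assumption \ref{lpn}.
\end{proof}

Theorem \ref{th:main} and Corollary \ref{cor:hard} show that the optimal exponent of $T$ is $1/2$ without computational limits and, under Assumption \ref{lpn}, exactly $1/4$ in polynomial time. The lower bound applies even when the coefficient of interest is the same in all tasks.

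We obtain finer bounds, free of any conjecture, for statistical query algorithms \cite{Kea,FGRVX}. Here the tasks are i.i.d. The algorithm submits functions $\phi(x,y)$ with values in $[0,1]$. For each one it receives a number within $\max\{1/T,\sqrt{p(1-p)/T}\}$ of $p=\E\phi$, and it must succeed for all such answers. This is the oracle VSTAT$(T)$ of \cite{FGRVX}, which models averaging over $T$ tasks. Our proof follows their method of pairwise correlations.

\begin{theorem}\label{th:sq}
Let $k\ge1$, $1\le r\le n$ and $d\ge0$ be integers with $M_0:=\lfloor(M-1)/k\rfloor\ge r$. Put $h=k\max(d,1)$, and let
\begin{equation}\label{theta}
0<\theta\le\frac1{7\sqrt n}\min\left\{\Big(\frac r{9n}\Big)^{k/2}T^{-1/4},\ \Big(\frac{r^2}{nd}\Big)^{k/2}T^{-1/2}\right\},
\end{equation}
where the second term is infinite if $d=0$. Consider the laws $y=x\beta(x)+G$, $G\sim{\cal N}(0,I)$, in which $\beta(x)$ is supported on a fixed set of $kr+1$ variables and has a constant first coordinate $a_1^*$. A statistical query algorithm that achieves $|\hat a_1-a_1^*|<\theta/2$ with probability at least $2/3$ under each of these laws needs at least
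$$
T^{-1/2}\Big(\frac{M_0}{er^2}\Big)^{h}
$$
queries.
\end{theorem}

\begin{proof}
Choose $k$ disjoint blocks of size $M_0$ in $\{2,\dots,M\}$. Let $K=(K_1,\dots,K_k)$ consist of a set of size $r$ in each block, and define
$$
H_{K_i}=\frac1r\sum_{j\in K_i}H_j,\qquad f_K=\theta H_{K_k}\cdots H_{K_1}x_1 .
$$
By \eqref{H}, $\E H_{K_i}H_{K_i'}=(n-1)r^{-2}|K_i\cap K_i'|\,I$. Integrating out the blocks one at a time and using \eqref{theta}, we get
\begin{equation}\label{Gam}
\Gamma(K,K'):=\E\lb f_K,f_{K'}\rb=\theta^2n\prod_{i=1}^k\frac{(n-1)|K_i\cap K_i'|}{r^2}\le\frac{9^{-k}}{49\sqrt T}.
\end{equation}
The coordinates of $f_K$ are polynomials of degree at most $2k+1$ in independent signs. Lemma \ref{lem:cite}(i) therefore gives $(\E\|f_K\|^4)^{1/2}\le3/(49\sqrt T)$.

Let $\tilde f_K=f_K$ if $\|f_K\|\le1$, and $\tilde f_K=\theta x_1$ otherwise. As $\theta\sqrt n\le1$, we have $\|\tilde f_K\|\le\min(1,\|f_K\|)$ and $\|\tilde f_K-f_K\|\le2\|f_K\|^2$. Let $P_K$ be the law of $(x,\tilde f_K+G)$ and $P_0$ the law of $(x,G)$. By \eqref{span}, both are admissible, with $a_1^*=\theta$ and $a_1^*=0$ respectively. The density $\Lambda_K=dP_K/dP_0$ satisfies
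$$
\E_0\big(\Lambda_K-1-\lb\tilde f_K,y\rb\big)^2=\E\big(e^{\|\tilde f_K\|^2}-1-\|\tilde f_K\|^2\big)\le\E\|f_K\|^4 .
$$
Consequently
\begin{equation}\label{lin}
\big\|\Lambda_K-1-\lb f_K,y\rb\big\|_{L^2(P_0)}\le3(\E\|f_K\|^4)^{1/2}\le\frac1{5\sqrt T}.
\end{equation}

Say that a query $\phi$ \emph{excludes} $K$ if $p_0=\E_0\phi$ is not a valid answer under $P_K$. In that case, with $p_K=\E_K\phi$ and $\Delta=|p_K-p_0|$,
$$
{\rm Var}_0\,\phi\le p_0(1-p_0)\le p_K(1-p_K)+\Delta\le2T\Delta^2 .
$$
Let $\bar\phi$ be $\phi$ centered and scaled to unit variance under $P_0$. Then $|\E_0\bar\phi\Lambda_K|\ge(2T)^{-1/2}$, and \eqref{lin} gives $|\E_0\bar\phi\lb f_K,y\rb|\ge1/(2\sqrt T)$. Let ${\cal A}$ be the set of excluded $K$ for which the last expectation has a given sign, and let $\pi$ be its proportion among all $K$. If $\pi>0$, the Cauchy--Schwarz inequality shows that the average of $\Gamma$ over ${\cal A}\times{\cal A}$ is at least $1/(4T)$.

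If $\prod_i|K_i\cap K_i'|\le d^k$, then $\Gamma(K,K')\le1/(49T)$ by \eqref{theta}. Otherwise $\sum_i|K_i\cap K_i'|\ge h$. For fixed $K$ and uniform $K'$, the latter event has probability at most
$$
\binom{kr}h\Big(\frac r{M_0}\Big)^h\le\pi_0:=\Big(\frac{er^2}{M_0}\Big)^h .
$$
Together with \eqref{Gam}, this yields
$$
\frac1{4T}\le\frac1{49T}+\frac{\pi_0}{49\pi\sqrt T}.
$$
Counting both signs, one query excludes a proportion at most $\pi_0\sqrt T/5$ of the $K$.

Let the oracle answer $\E_0\phi$ whenever this is valid. For uniform $K$, the runs of an algorithm with $N$ queries under $P_0$ and under $P_K$, with the same internal randomness, differ with probability at most $N\pi_0\sqrt T/5$. Success under both laws requires this probability to be at least $1/3$. The bound on $N$ follows.
\end{proof}

Two choices of the parameters show that both $\ell$ and $D$ are needed in Theorem \ref{th:main}.

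\begin{enumerate}
\item {\it Each factor $M$ of computation is worth a factor $\sqrt n$ of accuracy.} Fix $\ell\ge1$ and $s\ge\ell+2$. Let $T\le M$ and $n\ge Cs^2\log M$. The estimator $\check a_1$ of depth $\ell$ uses the pilot and $O(M^\ell)$ linear statistics. For random sign designs its error is, up to logarithms, at most
$$
(nT)^{-1/2}+n^{-(\ell+2)/2}\,T^{-1/4}.
$$
Take $k=\ell+1$, $r=1$ and $d=0$ in Theorem \ref{th:sq}. No statistical query algorithm with $o(M^{\ell+1/2})$ queries improves on the second term by more than a constant factor.

\item {\it For $s$ above $\sqrt n$, the cost of the pooled rate is exponential in $s^2/n$.} Let $s=\lfloor n^\varrho\rfloor$ with $1/2<\varrho<1$, and fix $0<\epsilon<2\varrho-1$. Take
$$
k=\lceil2/\epsilon\rceil,\quad r=\lfloor(s-1)/k\rfloor,\quad d=\lfloor r^2/n^{1+\epsilon}\rfloor,\quad M=T=n^{2k+4}.
$$
For large $n$, the value $\theta=\frac17\sqrt{n/T}$ satisfies \eqref{theta}, and it exceeds the minimax $\ell_2$ error by a power of $n$. Attaining the minimax rate therefore takes $\exp(\Omega(s^2/n^{1+\epsilon}))$ queries. Theorem \ref{th:main}, in situation (c), attains it in time $\exp(O((s^2/n)\log^3n))$.
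\end{enumerate}

\section{Non-Gaussian noise}\label{sec:heavy}

Lemma \ref{lem:rec} does not involve the law of the noise, and a less accurate pilot can be offset by a larger depth. Suppose now that the $W_{ti}$ are independent and centered, with variances at most $\sigma^2$. As in \cite[Section 5]{LPTG}, let $c'$ be a number such that
$$
\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\max_j(X_t)_{ij}^2\le c' .
$$
For $A\ge2$ put $\bar\lambda=A\sigma\sqrt{2ec'L/n}$. We take as pilot the Group Lasso
$$
\tilde\beta\in\arg\min_\beta\ \frac1{nT}\|y-X\beta\|^2+\frac{4\bar\lambda}{\sqrt T}\|\beta\|_{2,1}.
$$
The resulting estimator is deterministic and needs only an upper bound on the noise variance.

\begin{theorem}\label{th:heavy}
Let \eqref{coh} hold and $M(\beta^*)\le s$. Take $\Theta=I$, $D=1$, $\delta=1/(7s)$, $\ell=\lceil\log T\rceil$, $\rho_\ell=7\sqrt T\bar\lambda$, and $\rho_m=(m+2)^2\bar\lambda+\frac47\rho_{m+1}$ for $m<\ell$. With probability at least $1-2/A^2$, for all $1\le p\le\infty$,
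$$
\|\hat a-a^*\|_p\le CA\sigma s^{1/p}\sqrt{\frac{c'\log M}{nT}} .
$$
\end{theorem}

\begin{proof}
The matrix $Q$ is block diagonal with entries bounded by $\delta$. Hence each $w\in\calW_m$ is supported on one group and has entries bounded by $\delta^m/\sqrt T$. Apply Lemma \ref{lem:cite}(ii) to the $nT$ independent terms of $(\lb w,\xi\rb)_{w\in\calW_m}$. By \eqref{card},
$$
\E\max_{w\in\calW_m}\lb w,\xi\rb^2\le2e(m+2)L\,\frac{\delta^{2m}\sigma^2c'}n=\frac{(m+2)\delta^{2m}\bar\lambda^2}{A^2}.
$$
The same lemma, applied within each task, gives
$$
\E\|\xi\|_{2,\infty}^2\le\sum_t\E\max_j\xi_{tj}^2\le T\bar\lambda^2/A^2 .
$$
By Markov's inequality, with probability at least $1-A^{-2}\sum_{m\ge1}m^{-3}\ge1-2/A^2$, the first part of \eqref{event} holds with $\lambda_m=(m+2)^2\bar\lambda$, and $\|\xi\|_{2,\infty}\le\sqrt T\bar\lambda$.

On this event we bound $\Delta=\tilde\beta-\beta^*$ by the argument of \cite{LPTG}. The optimality conditions give $\|\Psi\Delta-\xi\|_{2,\infty}\le2\sqrt T\bar\lambda$. Comparing the objective at $\tilde\beta$ and at $\beta^*$ gives $\|\Delta\|_{2,1}\le4\|\Delta_S\|_{2,1}\le4s\|\Delta\|_{2,\infty}$. Therefore
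$$
\|\Delta\|_{2,\infty}\le\|\Psi\Delta\|_{2,\infty}+\delta\|\Delta\|_{2,1}\le3\sqrt T\bar\lambda+\tfrac47\|\Delta\|_{2,\infty}.
$$
Thus $\|\Delta\|_{2,\infty}\le\rho_\ell$, which implies the second part of \eqref{event}. Since $(4/7)^\ell\le T^{-1/2}$, we have $\rho_0\le C\bar\lambda$, and Lemma \ref{lem:rec} applies.
\end{proof}

\appendix
\section{Auxiliary results}

The first lemma controls the statistics $q_j$ used by the pilot.

\begin{lemma}\label{lem:norm}
Let $b\sim{\cal N}(\bar b,\Sigma)$ in $\R^T$ with $\Sigma\preceq\varsigma^2I$, and let $q=(\|b\|^2-{\rm tr}\,\Sigma)_+^{1/2}$. For $x>0$, with probability at least $1-3e^{-x}$,
$$
\big|q-\|\bar b\|\big|\le\sqrt2\,\varsigma\big((Tx)^{1/4}+3\sqrt x\big).
$$
\end{lemma}

\begin{proof}
Write $b=\bar b+G$, and put $A=2\varsigma\sqrt{2x}$ and $B=2\varsigma^2(\sqrt{Tx}+x)$. The bound $2|\lb\bar b,G\rb|\le A\|\bar b\|$ fails with probability at most $e^{-x}$. By \cite[Lemma 1]{LM}, the bound $|\|G\|^2-{\rm tr}\,\Sigma|\le B$ fails with probability at most $2e^{-x}$. When both hold, $d=|q-\|\bar b\||$ satisfies $d(q+\|\bar b\|)\le A\|\bar b\|+B$. Since $q+\|\bar b\|\ge\max(d,\|\bar b\|)$, either $d=0$ or $d\le A+B/d$. In both cases $d\le A+\sqrt B$.
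\end{proof}

We also use two classical moment inequalities.

\begin{lemma}\label{lem:cite}
{\rm(i)} If the coordinates of a random vector $f$ are polynomials of degree at most $d$ in independent uniform signs, then $\E\|f\|^4\le9^d(\E\|f\|^2)^2$.

{\rm(ii)} If $Y_i$ are independent centered random vectors of dimension at most $N$, where $N\ge3$, then $\E\|\sum_iY_i\|_\infty^2\le2e\log N\sum_i\E\|Y_i\|_\infty^2$.
\end{lemma}

For one coordinate, part (i) is Bonami's lemma \cite[Chapter 9]{OD}. The vector case follows from $\E f_i^2f_j^2\le(\E f_i^4\,\E f_j^4)^{1/2}$. Part (ii) is Nemirovski's inequality in the form given in \cite{DGVW}.

\end{document}
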